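\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}

\title{The Localization Principle for Exact Penalty Functions in Banach Spaces:
A Classification for Quadratic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
By a theorem of Dolgopolik, a non-degenerate penalty function for a finite dimensional problem with lower
semicontinuous data is exact once it is locally exact at every globally optimal solution. We determine the Banach
spaces in which this localization principle holds for the $\ell_1$ penalty function of problems with a quadratic
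objective and finitely many quadratic inequality constraints. For one constraint it holds in every space. For two it
fails in every infinite dimensional space, even when both are convex. Under Slater's condition it holds for two
constraints precisely in reflexive spaces, and for three or more only in finite dimensional ones. Under the
Mangasarian--Fromovitz condition at all globally optimal solutions, it holds for three or more constraints precisely in
those reflexive spaces on which all continuous quadratic forms are weakly sequentially continuous. The last result
extends to polynomials of degree at most $d$, where $d \ge 2$. In $\ell_p$, $1 < p < \infty$, the resulting condition
is $d < p$.
\end{abstract}

\section{Introduction}

Exact penalty functions go back to Eremin \cite{Eremin} and Zangwill \cite{Zangwill}. Their local exactness can usually
be verified by means of a constraint qualification or of sufficient optimality conditions \cite{HanMangasarian}, whereas
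global exactness concerns the whole space. Dolgopolik \cite[Theorem~3.10]{Dolg} reduced the second property to the
first. For a problem with lower semicontinuous data on a closed subset of a finite dimensional space, a linear penalty
function is exact if and only if it is locally exact at every globally optimal solution and is \textit{non-degenerate},
that is, has global minimizers that stay bounded as the penalty parameter grows. Statements of this type are known as
\textit{the localization principle} \cite{DolgMultipliers, DolgUnified}.

Examples~3--5 of \cite{Dolg} show that the principle fails in $\ell_2$; see \cite{DolgMultipliers} for a counterpart for
augmented Lagrangians. The objective functions in those three examples are minima of infinitely many nonsmooth
functions. They leave open whether the principle can be extended to simple classes of problems, or to other spaces.
Positive results in infinite dimensions have been obtained under hypotheses that restore compactness, such as the
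Palais--Smale condition (see \cite{Zaslavski} and \cite[Theorem~3.20]{Dolg}) or well-posedness \cite{DolgWellPosed}.

Our aim is to find out how far the principle extends without such hypotheses. Let $X$ be a real Banach space. We
consider the problem
$$
  \min f(x) \quad \text{subject to} \quad g_i(x) \le 0, \quad i = 1, \ldots, m, \eqno (\mathcal{P})
$$
where $f$ and $g_i$ are continuous polynomials on $X$, and the penalty function
$$
  F_{\lambda} = f + \lambda \varphi, \qquad \varphi = g_1^+ + \ldots + g_m^+, \qquad t^+ = \max\{ t, 0 \}.
$$
For quadratic problems we obtain a complete answer under each of three standard regularity assumptions. The table lists
exactly those spaces in which the principle holds for all quadratic problems of the given type. Here MFCQ is the
Mangasarian--Fromovitz constraint qualification at all globally optimal solutions, and $(W_d)$ means that every
continuous polynomial of degree at most $d$ on $X$ is weakly sequentially continuous.
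\begin{center}
\begin{tabular}{l|c|c|c}
  Assumption & $m = 1$ & $m = 2$ & $m \ge 3$ \\ \hline
  none & all & finite dimensional & finite dimensional \\
  Slater & all & reflexive & finite dimensional \\
  MFCQ & all & reflexive & reflexive with $(W_2)$
\end{tabular}
\end{center}

The two main entries are in the middle column. Theorem~\ref{ThTwoConvex} gives, in \textit{every} infinite dimensional
Banach space, a counterexample with a quadratic objective and two \textit{convex} quadratic constraints.
Theorem~\ref{ThSlater} shows that in a reflexive space one strictly feasible point restores the principle for any two
quadratic constraints, without convexity or weak lower semicontinuity. All our counterexamples are strongly
non-degenerate in the sense of \cite{Dolg}, have no duality gap, and are locally exact uniformly over the solution set.
Hence none of these additional assumptions would change the table. The first column is a simple consequence of the
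S-lemma, and the positive statements for finite dimensional spaces are those of \cite{Dolg}. To the best of our
knowledge, the rest is new.

Section~\ref{SectPrelim} contains definitions and the coordinates used in all constructions. The three rows of the table
are treated in Sections~\ref{SectNoCQ}, \ref{SectSlater} and \ref{SectMFCQ}. In Section~\ref{SectSlater} we also show
that for two quadratic constraints in a Hilbert space no regularity assumption is needed if one of them is strongly
convex.

\section{Penalty Functions for Polynomial Problems}
\label{SectPrelim}

We first state the localization principle in the form studied below, and then prepare two tools for the counterexamples.

\subsection{The Localization Principle}

All polynomials are assumed to be continuous, and \textit{quadratic} means of degree at most two. A \textit{form} is
a homogeneous polynomial of degree two, possibly zero. The second degree part of a quadratic function $p$ is denoted by
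$\widehat{p}$. If $w_k \rightharpoonup 0$ weakly, then for any fixed $x$
\begin{equation} \label{Split}
  p(x + w_k) = p(x) + \widehat{p}(w_k) + o(1).
\end{equation}
Every local minimizer of a quadratic function is a global one.

Let $\Omega$ be the feasible set of $(\mathcal{P})$, and $f^*$ its optimal value. A \textit{solution} always means a
globally optimal solution. Suppose that one exists. We use the following terminology from \cite{Dolg}.

The function $F_{\lambda}$ is \textit{exact} if for all large $\lambda$ its global minimizers are precisely the
solutions. By \cite[Corollary~3.3]{Dolg} this holds if and only if $F_{\lambda} \ge f^*$ on $X$ for some $\lambda$. It
is \textit{exact at a solution} $x^*$ if $x^*$ is a local minimizer of $F_{\mu}$ for some $\mu \ge 0$. It is
\textit{non-degenerate} if for all large $\lambda$ it has a global minimizer $x(\lambda)$, and these points can be
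chosen in one bounded set. It is \textit{strongly non-degenerate} if, in addition, they can be chosen so that
$\liminf_{\lambda \to \infty} d(x(\lambda), \Omega) = 0$.

\begin{definition}
The problem $(\mathcal{P})$ is \textit{admissible} if it has a solution, and $F_{\lambda}$ is non-degenerate and exact
at every solution. \textit{The localization principle holds} for a class of problems if $F_{\lambda}$ is exact for every
admissible problem in this class.
\end{definition}

\begin{definition}
An admissible problem is a \textit{strong counterexample} if $F_{\lambda}$ is not exact, although
\begin{enumerate}
\item $F_{\lambda}$ is strongly non-degenerate;
\item $\inf_X F_{\lambda} \to f^*$ as $\lambda \to \infty$;
\item there exist $\mu, r > 0$ such that $F_{\mu}(x) \ge f^*$ whenever $x$ lies within distance $r$ of a solution.
\end{enumerate}
\end{definition}

\textit{Slater's condition} means that there exists $x^0$ with $g_i(x^0) < 0$ for all $i$. We say that the problem
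satisfies \textit{MFCQ} if for every solution $x^*$ there exists $v$ such that $g_i'(x^*) v < 0$ whenever
$g_i(x^*) = 0$. If a solution exists, MFCQ implies Slater's condition: take $x^0 = x^* + t v$ with small $t > 0$.

Our positive results start from the following observation. If an admissible problem has a penalty function that is not
exact, then there exist $\lambda_k \to \infty$ and a bounded sequence $\{ x_k \}$ such that
\begin{equation} \label{BadSeq}
  F_{\lambda_k}(x_k) = \min_X F_{\lambda_k} < f^*, \qquad f(x_k) < f^*, \qquad 0 < \varphi(x_k) \to 0.
\end{equation}
The last relation holds because $f$ is bounded on bounded sets.

We also need Yakubovich's S-lemma (see \cite{PolikTerlaky}). \textit{If $p$ and $g$ are quadratic, $g(x^0) < 0$ for some
$x^0$, and $p \ge 0$ on the set $\{ g \le 0 \}$, then $p + \mu g \ge 0$ on $X$ for some $\mu \ge 0$.} The infinite
dimensional case follows from the finite dimensional one. Indeed, the sets of suitable $\mu$ for the finite dimensional
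subspaces containing $x^0$ are compact and have the finite intersection property.

\subsection{Triangular Systems}

In the counterexamples we identify $X$ with $\R \times W$, where $W$ is a closed hyperplane. The functions on $W$ are
written in coordinates modelled on the classical summing basis.

\begin{definition}
A \textit{triangular system} in a Banach space $W$ consists of a bounded sequence $\{ u_k \}_{k \ge 1}$ and affine
functions $\{ \xi_n \}_{n \ge 1}$ such that $\xi_n(u_k) = 1$ for $k \le n$, $\xi_n(u_k) = 0$ for $k > n$, and the
functions $\xi_n - \xi_{n - 1}$, where $\xi_0 = 0$, have a common Lipschitz constant.
\end{definition}

\begin{example} \label{ExBasic}
Let $\{ u_k \}$ be a basic sequence that is bounded and bounded away from zero. By Mazur's theorem every infinite
dimensional Banach space contains one \cite[Chapter~1]{AlbiacKalton}. Its coefficient functionals $u_k^*$ are uniformly
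bounded. Extend them to $W$ with the same norms. The \textit{linear} functions $\xi_n = u_1^* + \ldots + u_n^*$ then
give a triangular system.
\end{example}

\begin{example} \label{ExJames}
Let $W$ be non-reflexive. By a theorem of James \cite{James} there exist bounded sequences $\{ u_k \} \subset W$ and
$\{ l_n \} \subset W^*$ with $l_n(u_k) = 1$ for $n \le k$ and $l_n(u_k) = 0$ for $n > k$. Let $l$ be a weak$^*$ cluster
point of $\{ l_n \}$. Then $l(u_k) = 0$ for all $k$, so $\xi_n = 1 - l_{n + 1} + l$ gives a triangular system. For
every $w \in W$ the number $1$ is a cluster point of $\{ \xi_n(w) \}$. Hence \textit{the functions $\xi_n$ have no
common zero}.
\end{example}

With a triangular system we associate the functions
$$
  y_n = \xi_{2n}, \qquad z_n = 2^n (\xi_{2n - 1} - \xi_{2n}), \qquad n \ge 1,
$$
and put $y_0 = 0$. Since $|y_n(w)| \le C n (1 + \| w \|)$ and $|z_n(w)| \le C 2^n (1 + \| w \|)$, all series in $y_n$
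and $z_n$ that occur below converge uniformly on bounded sets. Unless indicated otherwise, sums run over the positive
integers.

Given a bounded sequence $0 = \alpha_0 \le \alpha_1 \le \alpha_2 \le \ldots$ and a bounded sequence $\beta$, put
$$
  T(\alpha, \beta) = \sum_k (\alpha_k - \alpha_{k - 1}) u_{2k - 1} + \sum_k 2^{-k} \beta_k (u_{2k - 1} - u_{2k}).
$$
If the functions $\xi_n$ are linear, or if $\alpha_n \to 1$ (so that the coefficients of the vectors $u_j$ add up to
one), then
\begin{equation} \label{Coord}
  y_n(T(\alpha, \beta)) = \alpha_n, \qquad z_n(T(\alpha, \beta)) = \beta_n.
\end{equation}
Moreover,
\begin{equation} \label{NormT}
  \| T(\alpha, 0) \| \le C \sup_n \alpha_n, \qquad
  \| T(\alpha, \beta) - T(\alpha, 0) \| \le C \sum_k 2^{-k} |\beta_k|.
\end{equation}

The second tool describes the penalty for the constraints $t - t^2 \le 0$ and $p - t \le 0$. For $p \ge 0$ they force
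either $t = p = 0$ or $t \ge 1$.

\begin{lemma} \label{LemSwitch}
Let $1 \le \kappa \le \lambda$, $p \ge 0$, and $S(t) = \kappa t + \lambda (t - t^2)^+ + \lambda (p - t)^+$. Then
$S(t) \ge S(0) = \lambda p$ for $t \le 1 / \lambda$, and $S(t) \ge 1 + (\kappa - 1) p$ for $t \ge 1 / \lambda$.
\end{lemma}

\begin{proof}
For $t \le 0$ one has $S(t) = \lambda p + (\lambda - \kappa) |t|$. For $0 \le t \le 1 / \lambda$ one has
$S(t) \ge \lambda p + t (\kappa - \lambda t) \ge \lambda p$. For $t \ge 1 / \lambda$ add the inequalities
$t + \lambda (t - t^2)^+ \ge 1$ and $(\kappa - 1) t + \lambda (p - t)^+ \ge (\kappa - 1) p$.
\end{proof}

\section{Problems without a Constraint Qualification}
\label{SectNoCQ}

Here we show that one quadratic constraint places no restriction on the space, while two convex ones already force it to
be finite dimensional.

\begin{proposition} \label{PrpOne}
In every Banach space the localization principle holds for quadratic problems with one constraint.
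\end{proposition}

\begin{proof}
Under Slater's condition the S-lemma gives $F_{\mu} \ge f + \mu g_1 \ge f^*$ for some $\mu \ge 0$. Otherwise
$g_1 \ge 0$, so $F_{\mu}$ is quadratic and its local minimizers are global.
\end{proof}

\begin{theorem} \label{ThTwoConvex}
In every infinite dimensional Banach space there is a strong counterexample with a quadratic objective function and two
convex quadratic constraints.
\end{theorem}

\begin{proof}
Write $x = (s, w) \in \R \times W$, take the linear triangular system of Example~\ref{ExBasic}, and put
$\delta_n = 4^{-n}$. Define on $W$
$$
  b = \sum_n \delta_n y_n, \qquad Q = \sum_n \delta_n y_n^2, \qquad M = \sum_n \delta_n^2 y_n^2,
$$
$$
  N = 4 \sum_n 8^{-n} (y_n - z_n)^2, \qquad P = \sum_n \delta_n^3 z_n^2,
$$
and let
$$
  H = (b - 2s)^2 - 2 s^2 + M + N = 2 (b - s)^2 - b^2 + M + N.
$$
Consider the problem
\begin{equation} \label{MainProblem}
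  \min f = s - Q + H \quad \text{subject to} \quad g_1 = Q - s \le 0, \quad g_2 = P \le 0.
\end{equation}
Both constraints are convex. For $\lambda \ge 2$ one has
\begin{equation} \label{FLower}
  F_{\lambda} \ge |s - Q| + H + \lambda P, \quad \text{with equality if } s = Q.
\end{equation}

\textit{Step 1. The solutions.} At a feasible point $z_n = 0$ for all $n$. The Cauchy--Schwarz inequality then gives
$b^2 \le (N / 4) \sum_n 8^n \delta_n^2 = N / 4$, whence $f \ge (s - Q) + M \ge 0$. Thus $f^* = 0$, and the solutions are
the points at which $s$ and all $y_n$, $z_n$ vanish. The data are invariant under translation by a solution, so it is
enough to verify local exactness at the origin.

\textit{Step 2. Local exactness.} We claim that for $r > 0$
\begin{equation} \label{Interp}
  |y_n - y_{n - 1}| \le r \ \text{ for all } n \quad \Longrightarrow \quad Q \le 9 r \sqrt{M}.
\end{equation}
Let $Y = \sqrt{M}$. We may assume that $Y > 0$. From $|y_n| \le n r$ it follows that $Y < r$. Hence there is a largest
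integer $j \ge 0$ with $\delta_j \ge Y / r$. Then $|y_j| \le Y / \delta_j \le r$. For $i \ge 1$ it follows that
$|y_{j + i}| \le (i + 1) r$, while $\delta_{j + i} < 4^{1 - i} Y / r$. Therefore
$$
  Q \le \frac{M}{\delta_j} + r Y \sum_{i} (i + 1)^2 4^{1 - i} \le \Big( 1 + \frac{212}{27} \Big) r Y \le 9 r Y.
$$

In a neighbourhood of the origin one has $|s - Q| \le 1 / 4$ and $|y_n - y_{n - 1}| \le 1 / 18$ for all $n$. There
$4 Q^2 \le M$ by \eqref{Interp}, and \eqref{FLower} yields
$$
  F_2 \ge |s - Q| - 2 s^2 + M \ge |s - Q| - 4 (s - Q)^2 + M - 4 Q^2 \ge 0.
$$

\textit{Step 3. A global minimizer.} Fix $\lambda \ge 2$, and let $\nu \in (0, 1]$. The minimum of
$4 \cdot 8^{-n} (y - z)^2 + \lambda \delta_n^3 z^2$ over $z \in \R$ is attained at $z = \vartheta_n y$ for a number
$\vartheta_n \in (0, 1)$. It equals $\delta_n \rho_n y^2$, where
$$
  \rho_n = \big( 2^{n - 2} + \lambda^{-1} \delta_n^{-2} \big)^{-1} \le \lambda \delta_n^2.
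$$
Put
$$
  D_n = \delta_n + \rho_n + \nu, \qquad c = \sum_n \frac{\delta_n}{D_n}, \qquad e = \sum_n \frac{\delta_n}{D_n^2}.
$$
By the Cauchy--Schwarz inequality
$$
  M + N + \lambda P + \nu Q \ge \sum_n \delta_n D_n y_n^2 \ge \frac{b^2}{c}.
$$
Both inequalities are equalities if $y_n$ is proportional to $1 / D_n$ and $z_n = \vartheta_n y_n$. Suppose that
$c < 1$. Since $|s - Q| \ge \nu (Q - s)$, we obtain on the whole of $X$
\begin{equation} \label{DualBound}
  F_{\lambda} \ge 2 (b - s)^2 + \Big( \frac{1}{c} - 1 \Big) b^2 - \nu s \ge - \frac{\nu^2 (1 + c)}{8 (1 - c)}.
\end{equation}
The last inequality comes from minimizing a strictly convex function of $(b, s)$. Its minimizer is
$$
  b_{\nu} = \frac{\nu c}{2 (1 - c)}, \qquad s_{\nu} = \frac{\nu (1 + c)}{4 (1 - c)}.
$$
For $n \ge 1$ define
$$
  \alpha_n = \frac{\nu}{2 (1 - c) D_n}, \qquad \beta_n = \vartheta_n \alpha_n.
$$
The sequence $D_n$ decreases and exceeds $\nu$, so $\alpha$ is increasing and bounded. By \eqref{Coord}, at the point
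$(s_{\nu}, T(\alpha, \beta))$ one has $b = b_{\nu}$ and $Q = \nu^2 e / (4 (1 - c)^2)$. Consequently, \eqref{DualBound}
is a chain of equalities at this point, provided that $Q = s_{\nu}$, that is,
\begin{equation} \label{Secular}
  \nu e + c^2 = 1.
\end{equation}

The left-hand side of \eqref{Secular} is continuous in $\nu > 0$. For $\nu = 1$ it is at most $1/3 + 1/9$. It tends to
infinity as $\nu \to 0$, because $\rho_n / \delta_n \to 0$ and hence $\sum_n \delta_n / (\delta_n + \rho_n) = \infty$.
So \eqref{Secular} has a root $\nu = \nu(\lambda) \in (0, 1)$, and at this root $c < 1$. Thus
$x(\lambda) = (s_{\nu}, T(\alpha, \beta))$ is a global minimizer of $F_{\lambda}$, and
$$
  \min_X F_{\lambda} = - \frac{\nu s_{\nu}}{2} < 0.
$$
In particular, $F_{\lambda}$ is not exact.

\textit{Step 4. Strong non-degeneracy.} Since $\nu e \le c$, equation \eqref{Secular} implies that $c > 1 / 2$. On the
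other hand,
$$
  \frac{\delta_n}{D_n} \le \min\Big\{ \frac{\delta_n}{\nu}, \frac{\delta_n}{\rho_n} \Big\} \le
  2^{-n - 2} + \min\Big\{ \frac{\delta_n}{\nu}, \frac{1}{\lambda \delta_n} \Big\}.
$$
Splitting the sum at $\delta_n = \sqrt{\nu / \lambda}$ gives $c \le 1/4 + 8 / (3 \sqrt{\lambda \nu})$. Hence
$\lambda \nu < 114$, and $\nu(\lambda) \to 0$.

Choose $n \ge 1$ with $\nu / 4 < \delta_n \le \nu$. Then $D_n \le 2 \nu + \lambda \nu^2 \le 116 \nu$, so
$$
  2 (1 - c) \ge 1 - c^2 = \nu e \ge \frac{\nu \delta_n}{D_n^2} \ge \frac{1}{C_0}, \qquad C_0 = 4 \cdot 116^2.
$$
It follows that $s_{\nu} \le C_0 \nu$ and
$$
  0 \le \beta_k \le \alpha_k \le \frac{C_0 \nu}{\delta_k + \nu} \quad \text{for all } k.
$$
By \eqref{NormT} the points $x(\lambda)$, $\lambda \ge 2$, form a bounded set. The point $(s_{\nu}, T(\alpha, 0))$ is
feasible. Its distance from $x(\lambda)$ is at most $C \sum_k 2^{-k} \beta_k$, which tends to zero by dominated
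convergence. Finally, $\min_X F_{\lambda} \to 0 = f^*$.
\end{proof}

\begin{remark} \label{RmrkMain}
(i) If $W = \ell_p$, $1 \le p < \infty$, and $\{ u_k \}$ is the unit vector basis, then the origin is the only solution
of \eqref{MainProblem}.

(ii) The objective function in Theorem~\ref{ThTwoConvex} cannot be convex, since a local minimizer of a convex penalty
function is global.

(iii) Substituting $s = Q(w)$ in \eqref{MainProblem} gives a strong counterexample on $W$ with the single convex
constraint $P \le 0$ and an objective function of degree four. Indeed, its penalty function is $F_{\lambda}(Q(w), w)$,
and the solutions, minimizers and nearby feasible points used above all satisfy $s = Q(w)$. Degree four is the least
possible for one quadratic constraint. If $f$ has degree three, then $F_{\lambda}$ is unbounded below, and lower degrees
are covered by Proposition~\ref{PrpOne}.
\end{remark}

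\section{Problems Satisfying Slater's Condition}
\label{SectSlater}

Problem \eqref{MainProblem} has no strictly feasible point. We now show that such a point restores the principle for two
constraints exactly when the space is reflexive, and that it does not help for three.

\subsection{Two Constraints in a Reflexive Space}

The proof of Proposition~\ref{PrpOne} does not extend to two constraints, since the Lagrangian need not be convex at a
solution. The starting point below is that its Hessian is nonnegative on a hyperplane. This idea is familiar from the
work of Yuan \cite{Yuan} and Peng and Yuan \cite{PengYuan} on finite dimensional problems with two quadratic
constraints.

\begin{theorem} \label{ThSlater}
In a reflexive Banach space the localization principle holds for quadratic problems with two constraints that satisfy
Slater's condition.
\end{theorem}

\begin{proof}
Suppose that the problem is admissible, $x^0$ is strictly feasible, and $F_{\lambda}$ is not exact. Take $x_k$ as in
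\eqref{BadSeq}. Passing to a subsequence and renumbering the constraints, we may assume that
$x_k \rightharpoonup \overline{x}$ and $g_2(x_k) > 0$. After a translation $\overline{x} = 0$. The point $x_k$ is a local
minimizer of $\psi_k + g_1^+$, where $\psi_k = f / \lambda_k + g_2$, and the values of these functions at $x_k$ tend to
zero. Put $a_k = g_1'(x_k)$.

\textit{Step 1. For all large $k$ one has $g_1(x_k) = 0$ and $a_k \ne 0$.} If $g_1(x_k) \ne 0$, then near $x_k$ the
function $\psi_k + g_1^+$ coincides with $\psi_k$ or with $\psi_k + g_1$. This quadratic function has a global minimum
at $x_k$. Its value at $x^0$ is at most $\psi_k(x^0)$, which tends to $g_2(x^0) < 0$. This is impossible for large $k$.

If $g_1(x_k) = 0$ and $a_k = 0$, then $\psi_k'(x_k) = 0$. The function
$v \mapsto (\psi_k + g_1^+)(x_k + v) - \psi_k(x_k)$ is then homogeneous of degree two and nonnegative near zero. Hence it
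is nonnegative everywhere, and $\psi_k(x^0) \ge \psi_k(x_k)$. This too is impossible for large $k$.

\textit{Step 2. The origin is feasible.} The first order optimality condition gives $\theta_k \in [0, 1]$ with
$\psi_k'(x_k) + \theta_k a_k = 0$. Since $x_k$ is a local minimizer of $\psi_k$ on the hypersurface $\{ g_1 = 0 \}$,
the second order condition gives
\begin{equation} \label{SecondOrder}
  \widehat{\psi}_k(v) + \theta_k \widehat{g}_1(v) \ge 0 \quad \text{for all } v \in \ker a_k.
\end{equation}
We may assume that $\theta_k \to \theta$. Put $G = g_2 + \theta g_1$. Then $G(x_k) \to 0$ and $\| G'(x_k) \| \to 0$. For
fixed $v$ the function $x \mapsto G'(x) v$ is weakly continuous, so $G'(0) = 0$. Hence
$G(x_k) - G(0) = \frac12 G'(x_k) x_k \to 0$, and $G(0) = 0$. Thus $G$ is a form, and $G(x^0) < 0$.

The vectors $v_k = a_k(x^0) x_k - a_k(x_k) x^0$ are bounded and lie in $\ker a_k$. By \eqref{SecondOrder} one has
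$\liminf G(v_k) \ge 0$. But
$$
  G(v_k) = a_k(x^0)^2 G(x_k) - a_k(x^0) a_k(x_k) \, G'(x_k) x^0 + a_k(x_k)^2 G(x^0),
$$
and the first two terms tend to zero. Therefore $a_k(x_k) \to 0$.

Let $a = g_1'(0)$. Since $a_k(x_k) = a(x_k) + 2 \widehat{g}_1(x_k)$ and $a(x_k) \to 0$, we get
\begin{equation} \label{NullForms}
  \widehat{g}_1(x_k) \to 0, \qquad \widehat{g}_2(x_k) = G(x_k) - \theta \widehat{g}_1(x_k) \to 0.
\end{equation}
Now \eqref{Split} shows that $g_1(0) = g_2(0) = 0$.

\textit{Step 3. The origin is a solution.} Let $x^*$ be any solution, and fix a small $t > 0$. By \eqref{Split} and
\eqref{NullForms}, for every $\mu$
$$
  F_{\mu}(x^* + t x_k) = f^* + t^2 \widehat{f}(x_k) + o(1).
$$
Exactness at $x^*$ therefore implies that $\liminf \widehat{f}(x_k) \ge 0$. Since
$f^* > f(x_k) = f(0) + \widehat{f}(x_k) + o(1)$, it follows that $f(0) \le f^*$.

\textit{Step 4. A contradiction.} By admissibility the origin is a local minimizer of some $F_{\mu}$. As
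$g_2'(0) = - \theta a$, the first order condition shows that $f'(0) = - \kappa a$ for some $\kappa \in \R$. Hence
$H = f - f^* + \kappa g_1$ is a form. On the quadric $\{ g_1 = 0 \}$ one has $f - f^* = H$ and $g_2 = G$.

Fix $k$ with $\lambda_k \ge \mu$ and $g_1(x_k) = 0$. If $a(x_k) = 0$, then the line $\R x_k$ lies on the quadric. In
this case $F_{\mu}(t x_k) - f^* = t^2 (F_{\mu}(x_k) - f^*) < 0$ for all $t \ne 0$, which is impossible. So
$\widehat{g}_1(x_k) = - a(x_k) \ne 0$. In particular, the polynomial $a \widehat{g}_1$ is not identically zero, and
therefore it is nonzero on a dense set.

Let $v$ belong to this dense set, with $G(v) < 0$. The point $t v$, where $t = - a(v) / \widehat{g}_1(v) \ne 0$, lies on
the quadric and is feasible. Hence $H(v) \ge 0$. By continuity $H \ge 0$ on $\{ G < 0 \}$. The same is true on
$\{ G = 0 \}$, because $G(v) = 0$ implies $G(v + t x^0) < 0$ for all nonzero $t$ of a suitable sign. The S-lemma gives
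$\nu \ge 0$ with $H + \nu G \ge 0$. Since $x_k$ lies on the quadric for all large $k$, we conclude that
$F_{\nu}(x_k) \ge f^*$. This contradicts \eqref{BadSeq} once $\lambda_k \ge \nu$.
\end{proof}

A similar argument covers the trust region problem of Celis, Dennis and Tapia \cite{CDT} with no constraint
qualification.

\begin{proposition} \label{PrpBall}
In a Hilbert space the localization principle holds for quadratic problems with two constraints, one of which is
strongly convex.
\end{proposition}

\begin{proof}
Let $\widehat{g}_1(v) \ge \gamma \| v \|^2$ with $\gamma > 0$. Suppose that the problem is admissible and $F_{\lambda}$
is not exact. By Theorem~\ref{ThSlater} Slater's condition fails. Place a solution at the origin, and choose
$\mu, r > 0$ such that $F_{\mu}(x) \ge f^*$ for $\| x \| \le r$.

Take $x_k \rightharpoonup \overline{x}$ as in \eqref{BadSeq}, and put $w_k = x_k - \overline{x}$. A norm cluster point of
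$\{ x_k \}$ would be a solution at which $F_{\lambda}$ is not exact. Hence $\liminf \| w_k \| > 0$, and \eqref{Split}
gives $g_1(\overline{x}) < 0$. As Slater's condition fails, $g_2 \ge 0$ on $\{ g_1 < 0 \}$, and so on its closure
$\{ g_1 \le 0 \}$. By the S-lemma $G = g_2 + \theta g_1 \ge 0$ for some $\theta \ge 0$. Since $G(0) \le 0$, the function
$G$ is a nonnegative form. From $G(x_k) \to 0$ and \eqref{Split} we get $G(\overline{x}) = 0$.

If $g_1(0) < 0$, then $\theta = 0$, and $F_{\mu} = f + \mu G$ near the origin. Hence $F_{\mu} \ge f + \mu G \ge f^*$
everywhere, a contradiction. Thus $g_1(0) = g_2(0) = 0$. Let $a = g_1'(0)$, so that $g_2'(0) = - \theta a$. The first
order condition reads $f'(0) + \mu (\theta_1 - \theta \theta_2) a = 0$ with $\theta_1, \theta_2 \in [0, 1]$.
Consequently,
$$
  K = f - f^* + \mu_1 g_1 + \mu g_2, \qquad \mu_1 = \mu \big( \theta_1 + \theta (1 - \theta_2) \big) \ge 0,
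$$
is a form. On $\{ g_1 = 0 \}$ it coincides with $F_{\mu} - f^*$.

If $a(v) \ne 0$, then $\sigma(v) = - a(v) v / \widehat{g}_1(v)$ is a nonzero multiple of $v$ that lies on
$\{ g_1 = 0 \}$, and $\| \sigma(v) \| \le |a(v)| / (\gamma \| v \|)$. We have $a(\overline{x}) < 0$, and
$\sigma(\overline{x})$ is feasible because $G(\overline{x}) = 0$. Hence $K(\overline{x}) \ge 0$. By \eqref{BadSeq} one
has $\limsup K(x_k) \le 0$, so \eqref{Split} gives $\limsup K(w_k) \le 0$.

Now fix $v$ with $a(v) \ne 0$. If $t$ is large enough, then $\| \sigma(v + t w_k) \| \le r$ for all large $k$. Hence
$$
  0 \le K(v + t w_k) = K(v) + t^2 K(w_k) + o(1),
$$
and $K(v) \ge 0$. By continuity $K \ge 0$ on $X$. Thus $F_{\lambda} \ge f^*$ for $\lambda \ge \max\{ \mu_1, \mu \}$,
a contradiction.
\end{proof}

\begin{remark}
The proposition fails for a ball and two further convex constraints. In an infinite dimensional Hilbert space, add to
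\eqref{MainProblem} the constraint $\| x \|^2 \le R^2$ with $R > \sup_{\lambda \ge 2} \| x(\lambda) \|$. The problem
remains admissible, and neither $f^*$ nor $\min_X F_{\lambda}$, $\lambda \ge 2$, changes.
\end{remark}

\subsection{Sharpness of the Assumptions}

The next two theorems show that in Theorem~\ref{ThSlater} one can relax neither reflexivity nor the bound on the number
of constraints.

\begin{theorem} \label{ThNonreflexive}
In every non-reflexive Banach space there is a strong counterexample that has a convex quadratic objective function and
two quadratic constraints, and satisfies MFCQ.
\end{theorem}

\begin{proof}
Write $x = (s, w) \in \R \times W$. The space $W$ is not reflexive, so it carries the triangular system of
Example~\ref{ExJames}. Put
$$
  h = 7 \sum_n 8^{-n} \big[ (y_n - z_n)^2 + (z_n - 1)^2 \big], \qquad P = 7 \sum_n 16^{-n} z_n^2,
$$
and consider the problem
\begin{equation} \label{SecondProblem}
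  \min f = s + h \quad \text{subject to} \quad g_1 = s - s^2 \le 0, \quad g_2 = P - s \le 0.
\end{equation}

At a feasible point either $s \ge 1$, or $s = 0$ and all $z_n$ vanish. In the latter case
$f = 1 + 7 \sum_n 8^{-n} y_n^2 > 1$, because the functions $\xi_n$ have no common zero. In the former case $f \ge 1$,
with equality exactly when $s = 1$ and $y_n = z_n = 1$ for all $n$. Such points exist by \eqref{Coord}, and at them
$g_2 = 7 / 15 - 1 < 0$. Thus $f^* = 1$. At every solution only $g_1$ is active and $\partial g_1 / \partial s = -1$, so
MFCQ holds.

Let $\lambda \ge 2$. Lemma~\ref{LemSwitch} with $\kappa = 1$ shows that $F_{\lambda} \ge 1$ for $s \ge 1 / \lambda$.
This gives local exactness, uniformly over the solutions. For $s \le 1 / \lambda$ it shows that
$F_{\lambda} \ge h + \lambda P$, with equality at $s = 0$. Termwise minimization yields
$$
  h + \lambda P \ge 7 \sum_n 8^{-n} (1 - \alpha_n), \qquad \alpha_n = \frac{1}{1 + \lambda 2^{-n}} \quad (n \ge 1),
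$$
with equality when $y_n = z_n = \alpha_n$ for all $n$. The right-hand side is less than $1$, and it tends to $1$ as
$\lambda \to \infty$.

The sequence $\alpha$ increases to $1$. By \eqref{Coord} the point $x(\lambda) = (0, T(\alpha, \alpha))$ is therefore a
global minimizer of $F_{\lambda}$, and $F_{\lambda}$ is not exact. By \eqref{NormT} these points form a bounded set, and
the distance from $x(\lambda)$ to the feasible point $(0, T(\alpha, 0))$ tends to zero as $\lambda \to \infty$.
\end{proof}

\begin{theorem} \label{ThThreeSlater}
In every infinite dimensional Banach space there is a strong counterexample with quadratic data and three constraints
that satisfies Slater's condition.
\end{theorem}

\begin{proof}
Write $X = X' \times \R$. Let $f$, $g_1$, $P$ and $F_{\lambda}$ be the functions of problem \eqref{MainProblem} on $X'$,
and consider
$$
  \min f(x) + 3 t \quad \text{subject to} \quad g_1(x) \le 0, \quad P(x) - t \le 0, \quad t - t^2 \le 0.
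$$
The point with $x = (1, 0)$ and $t = 2$ is strictly feasible. Denote the new penalty function by
$\widetilde{F}_{\lambda}$.

For $\nu = 1$ one has $c \le 1 / 3$, so \eqref{DualBound} gives $F_2 \ge - 1 / 4$. For $\lambda \ge 3$,
Lemma~\ref{LemSwitch} with $\kappa = 3$ yields
\begin{align*}
  \widetilde{F}_{\lambda}(x, t) &\ge \widetilde{F}_{\lambda}(x, 0) = F_{\lambda}(x) && \text{if } t \le 1 / \lambda, \\
  \widetilde{F}_{\lambda}(x, t) &\ge F_2(x) + 1 \ge 3 / 4 && \text{if } t \ge 1 / \lambda.
\end{align*}
At a feasible point either $t \ge 1$, or $t = 0$ and $x$ is feasible for \eqref{MainProblem}. Hence the solutions are
the points $(x^*, 0)$, where $x^*$ solves \eqref{MainProblem}, and $(x(\lambda), 0)$ is a global minimizer of
$\widetilde{F}_{\lambda}$. All the required properties now follow from Theorem~\ref{ThTwoConvex}.
\end{proof}

\section{Problems Satisfying the Mangasarian--Fromovitz Condition}
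\label{SectMFCQ}

It remains to consider three or more constraints under MFCQ. Here we can treat polynomials of any degree. Recall that
$X$ has property $(W_d)$ if all polynomials of degree at most $d$ on $X$ are weakly sequentially continuous.

\begin{theorem} \label{ThMFCQ}
Let $d \ge 2$ and $m \ge 3$. The localization principle holds in a Banach space $X$ for problems that have $m$
constraints and data of degree at most $d$, and satisfy MFCQ, if and only if $X$ is reflexive and has property $(W_d)$.
In every other space this class contains a strong counterexample.
\end{theorem}

\begin{proof}
Sufficiency. Suppose that the problem is admissible and $F_{\lambda}$ is not exact. Take
$x_k \rightharpoonup \overline{x}$ as in \eqref{BadSeq}. By $(W_d)$ the point $\overline{x}$ is a solution. Let $v$ be
given by MFCQ at $\overline{x}$.

The functions $x \mapsto g_i'(x) v$ are polynomials of degree less than $d$. Hence there exists $\gamma > 0$ such that,
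for all large $k$, one has $g_i'(x_k) v \le - \gamma$ whenever $g_i(x_k) \ge 0$. At least one constraint is violated at
$x_k$. The derivative of $F_{\lambda_k}$ at $x_k$ in the direction $v$ is therefore at most
$f'(x_k) v - \gamma \lambda_k$. This is negative for large $k$, which contradicts the minimality of $x_k$.

Necessity. Constraints $-1 \le 0$ can always be added, so it suffices to use at most three constraints. By
Theorem~\ref{ThNonreflexive} we may assume that $X = \R \times W$ is reflexive and lacks $(W_d)$. Every polynomial on
$X$ is a finite sum of terms $s^j p_j(w)$, so $W$ lacks $(W_d)$ as well.

Let $r$ be the least degree of a polynomial on $W$ that is not weakly sequentially continuous. Then $2 \le r \le d$.
Expand such a polynomial at a point where this continuity fails. The terms of degree less than $r$ are weakly
sequentially continuous. Hence there exist an $r$-homogeneous polynomial $q$ and a sequence $u_k \rightharpoonup 0$ with
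$q(u_k) \not\to 0$. After passing to a subsequence and rescaling $q$ and the vectors, we have $q(u_k) = 1$. In
particular, $\{ u_k \}$ is bounded away from zero. By the Bessaga--Pe{\l}czy\'nski selection principle
\cite[Chapter~1]{AlbiacKalton}, a weakly null sequence bounded away from zero has a basic subsequence. So we may assume
that $\{ u_k \}$ is basic.

Let $B$ be the symmetric $r$-linear map associated with $q$, and put $\varepsilon = 6^{-r} / 3$. For $1 \le j < r$ the
polynomials $w \mapsto B(u_{i_1}, \ldots, u_{i_j}, w, \ldots, w)$ tend to zero along $\{ u_k \}$, by the minimality of
$r$. Selecting a subsequence inductively, we may therefore assume that $|B(u_{i_1}, \ldots, u_{i_r})| \le \varepsilon$
unless all the indices coincide. Then
\begin{equation} \label{qLower}
  q \Big( \sum_k \gamma_k u_k \Big) \ge \max_k \gamma_k^r - \varepsilon \quad \text{whenever }
  \gamma_k \ge 0, \ \sum_k \gamma_k = 1.
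\end{equation}

Let $U$ be the closed linear span of $\{ u_k \}$. By a theorem of Lindenstrauss \cite{Lindenstrauss}, every separable
subspace of a reflexive space is contained in a separable complemented subspace. Let $\pi$ be a bounded projection of
$W$ onto a separable subspace $W_0 \supset U$. Choose functionals $l_j \in W_0^*$ of norm at most one whose common
kernel is $U$, and put $R(w) = \sum_j 2^{-j} l_j(\pi w)^2$.

Take the triangular system of Example~\ref{ExBasic} in $W_0$, and compose its functions with $\pi$. Define $h$ and $P$
from this system as in \eqref{SecondProblem}, and consider the problem
$$
  \min s + h + R \quad \text{subject to} \quad s - s^2 \le 0, \quad P - s \le 0, \quad
  \varepsilon - q(\pi w) - L s \le 0.
$$
Here $L > \varepsilon - q(w^*)$, and $w^* = T(\mathbf{1}, \mathbf{1})$ is the point of $U$ with $y_n = z_n = 1$ for all
$n \ge 1$. If $R(w) = 0$, then $\pi w \in U$, so $\pi w$ is determined by the numbers $y_n(w)$ and $z_n(w)$.

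At a feasible point with $s = 0$ the objective function equals $1 + 7 \sum_n 8^{-n} y_n^2 + R$. This exceeds $1$, since
otherwise $\pi w = 0$ and the third constraint is violated. All other feasible points have $s \ge 1$. Hence $f^* = 1$,
and the solutions are the points with $s = 1$ and $\pi w = w^*$. Only the first constraint is active at them, so MFCQ
holds.

The lower estimates of $F_{\lambda}$ in the proof of Theorem~\ref{ThNonreflexive} remain valid, because we have only
added nonnegative terms. The function $R$ vanishes on $U$. It thus suffices to check that, for large $\lambda$, the
points $(0, T(\alpha, \alpha))$ and $(0, T(\alpha, 0))$ from that proof satisfy the third constraint.

For $\lambda > 2$ choose $n \ge 2$ with $t = \lambda 2^{-n} \in (1/2, 1]$. Then
$$
  \alpha_n - \alpha_{n - 1} = \frac{t}{(1 + t)(1 + 2t)} \ge \frac16,
$$
and \eqref{qLower} gives $q(T(\alpha, 0)) \ge 2 \varepsilon$. Moreover, $\| T(\alpha, \alpha) - T(\alpha, 0) \| \to 0$ as
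$\lambda \to \infty$, and $q$ is uniformly continuous on bounded sets. Hence $q(T(\alpha, \alpha)) \ge \varepsilon$ for
all large $\lambda$, as required.
\end{proof}

In $\ell_p$, $1 < p < \infty$, all polynomials of degree less than $p$ are weakly sequentially continuous
\cite{Pelczynski}, whereas $\sum_n x_n^d$ is not if $d \ge p$. Tsirelson's original space is reflexive, and every
polynomial on it is weakly sequentially continuous \cite{AlencarAronDineen}. This gives the following result.

\begin{corollary}
Let $d \ge 2$ and $m \ge 3$, and consider the problems that have $m$ constraints and data of degree at most $d$, and
satisfy MFCQ. For this class the localization principle holds in $\ell_p$, $1 < p < \infty$, if and only if $d < p$. It
holds in Tsirelson's original space for all $d$ and $m$.
\end{corollary}

We finish by collecting the results for quadratic problems.

\begin{theorem}
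For problems $(\mathcal{P})$ with quadratic data, each entry of the table in the Introduction describes exactly the
Banach spaces in which the localization principle holds. In every other Banach space the corresponding class contains a
strong counterexample.
\end{theorem}

\begin{proof}
In finite dimensional spaces the principle holds by \cite[Theorem~3.10]{Dolg}. The first column follows from
Proposition~\ref{PrpOne}, and the rest of the first row from Theorem~\ref{ThTwoConvex}. Since MFCQ implies Slater's
condition, the two remaining entries for $m = 2$ follow from Theorems~\ref{ThSlater} and \ref{ThNonreflexive}. The two
remaining entries for $m \ge 3$ follow from Theorem~\ref{ThThreeSlater} and from Theorem~\ref{ThMFCQ} with $d = 2$.
\end{proof}

\end{document}
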